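\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{Consistent reduced-rank regression under a fixed fraction of mean-shift outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multivariate regression with $n$ observations, $m$ responses, a design of rank $q$ and a coefficient matrix of rank at most $r$. Up to $\varepsilon n$ rows of the mean are shifted by arbitrary vectors, which may depend on the design but not on the noise. We assume that the noise is Gaussian with known covariance, that no small set of rows dominates the design, and that $\varepsilon$ is below a constant. We construct a polynomial-time estimator of the regression function that is consistent in Frobenius norm at fixed $\varepsilon$, once $n$ exceeds $\min\{r^2(q+m),qm\}$ by a polylogarithmic factor. With polynomially more observations it attains the minimax rate $\varepsilon^2/\log n$ up to a constant that does not depend on the number of responses. The method downweights observations according to their unobserved, noise-free residuals, by combining deconvolution with matrix multiplicative weights. Without a limit on computation, $r(q+m)$ observations are necessary and sufficient for consistency, up to logarithmic factors. For Gaussian designs with $q\le m$, we prove that low-degree polynomial estimators cannot close the gap between $r$ and $r^2$.
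\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Y=(y_1,\ldots,y_n)^\T\in\mathbb R^{n\times m}$ be a response matrix and $X=(x_1,\ldots,x_n)^\T\in\mathbb R^{n\times p}$ a fixed design of rank $q\ge1$. She and Chen (2017) based robust reduced-rank regression on the mean-shift model
\begin{equation}\label{model}
Y=XB^*+C^*+\mathcal E,\qquad \operatorname{rank}(B^*)\le r,\qquad \|C^*\|_{2,0}\le\varepsilon n .
\end{equation}
Here $\mathcal E$ has independent $N(0,\sigma^2)$ entries and $\|C^*\|_{2,0}$ counts the nonzero rows of $C^*$. The positions, directions and sizes of the shifts are unrestricted. In particular, they can be tailored to $X$ and $B^*$.

She and Chen estimated the whole mean $XB^*+C^*$, with a squared error per observation of order $\sigma^2\{r(q+m)/n+\varepsilon m+\varepsilon\log(e/\varepsilon)\}$, and proved a matching lower bound. The term $\varepsilon m$ is the cost of estimating the shifts themselves. It says little about the regression function, whose natural loss is
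\[
\ell(\hat B)=n^{-1}\|X(\hat B-B^*)\|_\F^2 .
\]
This loss is summed, not averaged, over the $m$ responses. We ask whether it can tend to zero when the outlier fraction stays fixed and $m$ grows, and how many observations a computable estimator needs for that.

Existing results do not answer this question. In Huber's model, where an outlier is entirely arbitrary, Gao (2020) obtained the rate $\sigma^2\{r(p+m)/n+\varepsilon^2\}$ by maximizing a regression depth. No efficient algorithm is known for that estimator, and the term $\varepsilon^2$ cannot be removed in that model. Consistency at fixed $\varepsilon$ is possible when the shifts are independent of a random design (Bhatia et al., 2017; d'Orsi et al., 2021), but this excludes outliers that follow a competing regression. For a single response that may be replaced in a covariate-dependent way, Diakonikolas et al.\ (2026) proved a statistical query barrier at squared error of order $\varepsilon^2$. The special feature of \eqref{model} is that outliers carry the same noise as the other rows. This has been exploited in the location problem, by Cai and Jin (2010) and Kotekal and Gao (2025) in one dimension and by Diakonikolas et al.\ (2025) in high dimensions.

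We show that this feature makes multivariate regression consistent in polynomial time. Suppose that $\sigma$ is known, that $\varepsilon$ is a sufficiently small constant, and that the design satisfies Condition~\ref{c1} below. Up to logarithmic factors, consistent estimation needs exactly $r(q+m)$ observations, and our polynomial-time estimator is consistent from
\begin{equation}\label{Nstar}
N_*=\min\{r^2(q+m),\,qm\}
\end{equation}
observations onward. When $n$ is polynomially larger than $N_*$, its loss has the minimax order $\sigma^2\varepsilon^2/\log n$. For Gaussian designs with $q\le m$, polynomial estimators of low degree fail when $n$ is polynomially smaller than $N_*$. For example, if $q=m=d$ and $r=d^{1/2}$, the statistical threshold is $d^{3/2}$, whereas our algorithm and the low-degree lower bound meet at $d^2$. The gap needs both outliers and a rank constraint. It disappears, up to logarithms, if either is absent.

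Section~\ref{sec:method} develops the weighting scheme behind the estimator. Section~\ref{sec:theory} gives finite-sample upper bounds and minimax lower bounds. Section~\ref{sec:comp} assembles the algorithm and establishes the low-degree barrier. The proofs are in the Appendix.

We use the following notation. Let $L=\log n$, with $n\ge3$, and $\rho=(q+m)/n$. The numbers $\sigma$, $\varepsilon\ge1/n$ and $1\le r\le\min(q,m)$ are known. The set of outlying rows is $\J$, and the other rows are called clean. We write $X_S$ for the rows of $X$ in $S$, $\|\cdot\|$ for the Euclidean or spectral norm, and $P_V$ for the orthogonal projection onto $V$. Constants, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on the constants in Conditions~\ref{c1} and~\ref{c2}. A polynomial-time estimator may be randomized. It uses a number of arithmetic operations, random draws, eigendecompositions and semidefinite programs that is polynomial in $n$, $p$, $m$ and $\log(2+\|Y\|/\sigma)$, each of polynomial size.

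\section{Robust Weighting by Deconvolution}\label{sec:method}

\subsection{Motivation}

Some condition on the design is needed, since a vector $Xv$ supported on $\varepsilon n$ rows cannot be told apart from outliers.

\begin{condition}\label{c1}
For a constant $\kappa\in(0,1)$, we have $\|X_Sv\|^2\le\|Xv\|^2/64$ for all $v$ and all $S$ with $|S|\le\lceil\kappa n\rceil$.
\end{condition}

The condition and the loss are invariant under a change of basis for the predictors. In describing and analysing the algorithms we therefore take
\begin{equation}\label{white}
\sigma=1,\qquad p=q,\qquad X^\T X=nI_q ,
\end{equation}
so that $\ell(\hat B)=\|\hat B-B^*\|_\F^2$.

Suppose that a current fit with error $\Delta$ has been subtracted from the responses. The $i$th residual is $N(s_i,I_m)$, where $s_i=\Delta^\T x_i+c_i^*$. If the $s_i$ were observed, we could shrink the rejection threshold along with $\Delta$ and drive the error to zero. Weights based on the observed residual norms do not allow this, because one observation determines $\|s_i\|^2$ only to within about $m^{1/2}$.

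Two facts get around the obstacle. First, a weight based on a quadratic form $s_i^\T M_is_i$ of bounded trace can be applied in expectation, at a cost in variance that does not involve $m$. Second, such forms suffice to control the bias in Frobenius norm, provided that they depend on $x_i$ and are chosen adaptively.

\subsection{The weighting framework}

Fix a frequency $\omega\ge1$ and a positive semidefinite matrix $M$ with spectral decomposition $\sum_j\lambda_jv_jv_j^\T$. Define the redescending weight
\[
w(s)=\prod_j \frac{\sin^2(\omega\lambda_j^{1/2}v_j^\T s)}{(\omega\lambda_j^{1/2}v_j^\T s)^2},
\]
with $0/0$ read as one. Let $\xi_j$ be independent, each a sum of two independent uniform variables on $[-1,1]$, and put $g=\omega\sum_j\xi_j\lambda_j^{1/2}v_j$. For $y\sim N(s,I_m)$ independent of $g$, let
\begin{equation}\label{deconv}
\hat s=\operatorname{Re}\big\{e^{\|g\|^2/2+\ii g^\T y}(y-\ii g)\big\},\qquad
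\hat W=\operatorname{Re}\big[e^{\|g\|^2/2+\ii g^\T y}\{(y-\ii g)(y-\ii g)^\T-I\}\big].
\end{equation}

\begin{lemma}\label{lem:w}
We have $E(\hat s)=w(s)s$, $E(\hat W)=w(s)ss^\T$ and $\|g\|^2\le4\omega^2\tr M$. Moreover,
\[
0\le w(s)\le1,\qquad 1-w(s)\le\omega^2s^\T Ms/3,\qquad w(s)\,s^\T Ms\le3/\omega^2 .
\]
\end{lemma}

The next algorithm selects the matrices $M_i$ in one pass through the data. It uses two independent noisy copies of the same mean matrix; Section~\ref{sec:comp} explains how to generate them. The constants $K$ and $K_1$ are sufficiently large.

\begin{algo}[One deconvolution pass]\label{al1}
The input is $X$, copies $Y'$ and $Y$ with unit noise variance, and $\omega\ge1$. Set
\[
\beta=(qm/n)^{1/2},\qquad \eta=\beta e^{-K_1\omega^2}/(qmL),\qquad S=0\in\mathbb R^{qm\times qm},\qquad H=0\in\mathbb R^{q\times m}.
\]
Visit the rows in uniformly random order. At row $i$:
\begin{itemize}
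\item[(a)] Put $Q_i=e^{\eta S}/\tr e^{\eta S}$ and $M_i=(x_i\otimes I_m)^\T Q_i(x_i\otimes I_m)$.
\item[(b)] Skip the row unless $\|x_i\|^2\le Kq$, $\tr M_i\le K$, $\|y_i'\|^2\le KmL$ and $y_i'^\T M_iy_i'\le K^2L$.
\item[(c)] Compute $\hat s_i$ and $\hat W_i$ from $M_i$ and $y_i$ by \eqref{deconv}.
\item[(d)] Add $x_ix_i^\T\otimes(\hat W_i+\beta y_iy_i^\T)$ to $S$, and add $x_i\hat s_i^\T/n$ to $H$.
\end{itemize}
Return $H$.
\end{algo}

\begin{theorem}\label{th:pass}
Assume Condition~\ref{c1}, \eqref{white} and $qm\le n$. There are positive constants $\varepsilon_0,c_0,K_2,n_0$ with the following property. Let $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, and let the two copies have mean $X\Delta+C$, where $\|C\|_{2,0}\le\varepsilon n$ and $\|\Delta\|_\F\le c_0/\omega$. Then, with probability at least $1-n^{-3}$,
\begin{equation}\label{alpha}
\|H-\Delta\|_\F\le\tfrac14\|\Delta\|_\F+\alpha,\qquad
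\alpha=\frac{K_2\varepsilon}{\omega}+e^{K_2\omega^2}L^2\Big(\frac{qm}{n}\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}
Raising the frequency divides the bias by $\omega$ and multiplies the stochastic error by $e^{O(\omega^2)}$. Neither factor depends on $q$ or $m$. It matters that each row is weighted only once. Multiplying weights over successive filtering rounds would add up their frequencies in the exponent.
\end{remark}

\subsection{Connections and extensions}

Fourier deconvolution is the tool of Cai and Jin (2010) and Kotekal and Gao (2025) for a univariate location. Matrix multiplicative weights (Arora and Kale, 2007) were used for outlier scoring by Dong et al.\ (2019). Algorithm~\ref{al1} runs them on weights that are never observed, with a different deconvolution kernel for each row. Our reduction of the response dimension in Section~\ref{sec:comp} adapts an idea of Diakonikolas et al.\ (2025) for the location problem. A reduction alone does not settle the regression problem, since it leaves about $r^2$ response directions, too many for a deconvolution whose cost is exponential in the dimension.

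A known nonsingular noise covariance $\Sigma$ is handled by replacing $Y$ with $Y\Sigma^{-1/2}$ and weighting the loss accordingly.

Outliers of high leverage can be handled by first filtering the covariates, as in Pensia et al.\ (2025). Let the $x_i$ with $i\in\J$ be arbitrary. Suppose that, for a known $\Sigma_x$ and $\delta=1/200$,
\[
(1-\delta)\Sigma_x\preceq n^{-1}X_I^\T X_I\preceq(1+\delta)\Sigma_x
\]
for every set $I$ of at least $(1-3\kappa)n$ clean rows. Let $\varepsilon\le\kappa/2$ and $n\ge2/\kappa$. A semidefinite program finds $u\in[0,1]^n$ with $\sum u_i\ge(1-\varepsilon)n$ and $\sum u_ix_ix_i^\T\preceq(1+\delta)n\Sigma_x$. Outside any set of $\lceil\kappa n\rceil$ rows, the clean rows have total weight at least $(1-3\kappa)n+1$, so they contribute at least $(1-\delta)n\Sigma_x$ to this sum. The set itself thus contributes at most $2\delta n\Sigma_x$, and the design with rows $u_i^{1/2}x_i$ satisfies Condition~\ref{c1}. Multiplying $y_i$ by $u_i^{1/2}$ and adding independent noise of variance $(1-u_i)\sigma^2$ restores model \eqref{model}. The new loss is within a constant factor of $\|\Sigma_x^{1/2}(\hat B-B^*)\|_\F^2$.

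\section{Nonasymptotic Robust Analysis}\label{sec:theory}

In this section $\varepsilon_0$ and $c$ are sufficiently small positive constants. All upper bounds hold for every $(B^*,C^*)$ in \eqref{model}, with no restriction on their magnitudes. The first bound makes no use of the rank.

\begin{theorem}\label{th:full}
Assume Condition~\ref{c1}, $\varepsilon\le\varepsilon_0$ and $L^8qm/n\le c$. There is a polynomial-time estimator such that, with probability at least $1-1/n$,
\[
\frac{\ell(\hat B)}{\sigma^2}\lesssim\frac{\varepsilon^2}{\log\{e+n\varepsilon^2/(qm)\}}+L^8\,\frac{qm}{n}.
\]
\end{theorem}

To use the rank with the right dependence on a vanishing $\varepsilon$, we need a second condition.

\begin{condition}\label{c2}
For a constant $K_0$, we have $\|X_Sv\|^2\le K_0(\varepsilon L+q/n)\|Xv\|^2$ for all $v$ and all $S$ with $|S|\le\varepsilon n$.
\end{condition}

Every design satisfies Condition~\ref{c2} when $\varepsilon\ge1/L$. A design with independent, identically distributed centred Gaussian rows satisfies both conditions with high probability when $q/n$ is small. This follows from the Gaussian singular value bounds and a union bound over $S$.

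\begin{theorem}\label{th:rank}
Assume Conditions~\ref{c1} and~\ref{c2}, $\varepsilon\le\varepsilon_0$ and $L^{14}(r\rho+\varepsilon r\rho^{1/2})\le c$. There is a polynomial-time estimator of rank at most $r$ such that, with probability at least $1-1/n$,
\[
\frac{\ell(\hat B)}{\sigma^2}\lesssim\frac{\varepsilon^2}{\log\{e+n\varepsilon^2/(qr^2)\}}
+L^{14}\Big\{\frac{r(q+m)}{n}+\varepsilon r\Big(\frac{q+m}{n}\Big)^{1/2}\Big\}.
\]
\end{theorem}

The next theorem gives the benchmark when computation is unrestricted.

\begin{theorem}\label{th:stat}
(i) Assume Condition~\ref{c1}, $\varepsilon\le\varepsilon_0$ and $L^2r\rho\le c$. There is an estimator such that, with probability at least $1-1/n$,
\[
\frac{\ell(\hat B)}{\sigma^2}\lesssim\frac{\varepsilon^2}{\log[e+n\varepsilon^2/\{r(q+m)\}]}+L^2\,\frac{r(q+m)}{n}.
\]
(ii) For every design and every estimator, there is a pair $(B^*,C^*)$ in \eqref{model} for which, with probability at least $1/4$,
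\[
\frac{\ell(\hat B)}{\sigma^2}\gtrsim\frac{\varepsilon^2}{\log n}+\frac{r(q+m)}{n}.
\]
\end{theorem}

Recall $N_*$ from \eqref{Nstar}. Applying Theorem~\ref{th:full} when $N_*=qm$, and Theorem~\ref{th:rank} otherwise, gives the following.

\begin{corollary}\label{cor}
Assume Condition~\ref{c1} and $\varepsilon\le\varepsilon_0$. There is a polynomial-time estimator with the following properties.
\begin{itemize}
\item[(i)] If $\varepsilon$ is fixed and $n/(N_*L^{28})\to\infty$, then $\ell(\hat B)/\sigma^2\to0$ in probability, uniformly over \eqref{model}.
\item[(ii)] If Condition~\ref{c2} holds and $n\varepsilon^2\ge N_*n^a$ for a fixed $a>0$, then for all large $n$ we have $\ell(\hat B)\lesssim\sigma^2\varepsilon^2/(a\log n)$ with probability at least $1-1/n$. By Theorem~\ref{th:stat}(ii), this is the minimax order.
\end{itemize}
\end{corollary}

\begin{remark}
The main difference between Theorems~\ref{th:rank} and~\ref{th:stat}(i) is the term $\varepsilon r\rho^{1/2}$. It exceeds both $r\rho$ and $\varepsilon^2$ exactly when $q+m<n\varepsilon^2<r^2(q+m)$. We have not tried to optimize the powers of $L$.
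\end{remark}

\section{Computation and Its Limits}\label{sec:comp}

The estimator uses several independent copies of the data, obtained by Gaussian splitting (see Leiner et al., 2025). Let $\pi_j>0$ sum to one, and draw independent matrices $Z_j$ with independent $N(0,1/\pi_j)$ entries. A covariance calculation shows that the matrices
\[
Y+Z_j-\sum_k\pi_kZ_k
\]
are independent, with the same mean as $Y$ and noise variances $1/\pi_j$. The outliers are the same in every copy.

We first make three copies of variance $3$. The first gives a pilot estimate $\tilde B$ of rank at most $r$ with bounded spectral error; see Lemma~\ref{lem:pilot}. We subtract $X\tilde B$ from the other two, so that the target becomes $\Delta_0=B^*-\tilde B$. The second copy is used to reduce the response dimension. Let $T=\lceil\log_2m\rceil$, split this copy into $2T+1$ copies of variance $\tau=3(2T+1)$, and put
\[
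h=\max\{K_3L^2\rho^{1/2},\ \varepsilon/(rL^4)\}
\]
for a large constant $K_3$.

\begin{algo}[Reduction of the response dimension]\label{al2}
Set $V_1=\mathbb R^m$. For $t=1,\ldots,T$, with $d_t=\dim V_t$:
\begin{itemize}
\item[(a)] From a fresh copy, form $A_t=\{i:\|P_{V_t}y_i\|^2-\tau d_t\le K_3L^2(d_t^{1/2}+r)\}$.
\item[(b)] From a fresh copy, form $\hat\Gamma_t=n^{-1}\sum_{i\in A_t}P_{V_t}(y_iy_i^\T-\tau I)P_{V_t}$.
\item[(c)] Let $V_{t+1}$ be spanned by the eigenvectors of $\hat\Gamma_t$ with eigenvalue above $2h$, and let $W_t$ be its orthogonal complement in $V_t$.
\end{itemize}
From the last copy, estimate each $\Delta_0P_{W_t}$ by least squares on the rows $A_t$. Return these estimates and $V=V_{T+1}$.
\end{algo}

The third copy is projected onto $V$ and split again, into pairs of copies with geometrically decreasing variance. Algorithm~\ref{al1} is run on each pair in turn to estimate $\Delta_0P_V$. We add all the pieces to $\tilde B$ and take the best rank-$r$ approximation. For Theorem~\ref{th:full}, Algorithm~\ref{al2} and the final truncation are omitted.

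We next show that the term $\varepsilon r\rho^{1/2}$ is unavoidable for low-degree polynomials (Schramm and Wein, 2022). An estimator has degree at most $t$ if each of its entries is a polynomial of degree at most $t$ in the entries of $Y$. The coefficients may be arbitrary measurable functions of $X$.

\begin{theorem}\label{th:ld}
Let $X$ have independent $N(0,1)$ entries, let $\varepsilon\le\varepsilon_0$, and suppose that $n\varepsilon^2\ge\max(p,m)$. For every $t\ge1$ there is a distribution of $(B^*,C^*)$ given $X$, independent of $\mathcal E$, with the following properties. The rank of $B^*$ is at most $r$, the bound $\|C^*\|_{2,0}\le\varepsilon n$ holds with probability at least $1-e^{-\varepsilon n/6}$, and every estimator of degree at most $t$ satisfies
\[
E\{\ell(\hat B)\}\gtrsim\sigma^2\,t^{-12}\,\varepsilon\,\min(r,p^{1/2})\Big(\frac mn\Big)^{1/2}.
\]
\end{theorem}

\begin{remark}
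For $p\le m$ the bound is of order $\sigma^2t^{-12}\varepsilon(N_*/n)^{1/2}$. If $\varepsilon$ is fixed and $m/\varepsilon^2\le n\le N_*n^{-a}$, it diverges for all degrees up to $n^{a/25}$. This matches the sample size in Corollary~\ref{cor}. If also $r^2\le p$, then throughout the range of Theorem~\ref{th:rank} its bound agrees, up to logarithmic factors, with the lower bounds of Theorems~\ref{th:stat}(ii) and~\ref{th:ld} for polylogarithmic degree.
\end{remark}

\begin{remark}
Theorem~\ref{th:ld} is unconditional for the stated class of estimators. For general polynomial-time algorithms it is evidence and not a proof, and low-degree predictions do fail in some problems (Jia and Vijayaraghavan, 2026). The passage from $r$ to $r^2$ parallels the gap between $k$ and $k^2$ in robust $k$-sparse mean estimation (Diakonikolas et al., 2017; Brennan and Bresler, 2020). We do not know whether $N_*$ is the right threshold when $q$ is much larger than $m$. We also leave open unknown noise covariance and outlier fractions close to $1/2$.
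\end{remark}

\appendix
\section{Proofs}

\subsection{Preliminaries}

We use the normalization \eqref{white}, except that the design is not whitened in Section~\ref{pf:ld}. The assumptions of Theorems~\ref{th:full}, \ref{th:rank} and \ref{th:stat}(i) imply that $n$ is large and that $q+m\le n$. Whenever a fresh copy is used, we condition on all earlier copies. By convexity, Condition~\ref{c1} gives
\begin{equation}\label{frac}
\sum_ia_ix_ix_i^\T\preceq\frac{n}{64}I\qquad\text{whenever }a\in[0,1]^n\text{ and }\sum_ia_i\le\kappa n .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
The characteristic function of $\xi_j$ is $\sin^2u/u^2$, so $E(e^{\ii g^\T s})=w(s)$. For a standard Gaussian vector $z$, a fixed $g$ and a polynomial $f$, we have $E\{e^{\|g\|^2/2+\ii g^\T z}f(z-\ii g)\}=E\{f(z)\}$. These two facts give the expectations. The bound on $\|g\|$ follows from $|\xi_j|\le2$. Finally,
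\[
1-u^2/3\le\sin^2u/u^2\le(1+u^2/3)^{-1}.
\]
Taking products gives $1-\omega^2s^\T Ms/3\le w(s)\le(1+\omega^2s^\T Ms/3)^{-1}$.
\end{proof}

The pilot estimate uses spectral filtering of residuals, in the spirit of Diakonikolas et al.\ (2019).

\begin{lemma}\label{lem:pilot}
Assume Condition~\ref{c1}, $m\le n$ and $2\varepsilon\le\kappa$. From a copy of variance $3$ one can compute in polynomial time a matrix $\tilde B$ of rank at most $r$ such that $\|\tilde B-B^*\|\lesssim1$ with probability at least $1-e^{-n}$.
\end{lemma}

\begin{proof}
With the stated probability, the noise matrix, with rows $e_i$, has norm $O(n^{1/2})$. Given $B$, put $\Delta=B^*-B$ and $z_i=y_i-B^\T x_i$. Choose $u\in[0,1]^n$ with $\sum u_i\ge(1-\varepsilon)n$ to minimize $\|\sum u_iz_iz_i^\T\|$. The indicator of the clean rows is feasible, so the minimum is at most $n\{\|\Delta\|+O(1)\}^2$. The update $B'=B+n^{-1}\sum u_ix_iz_i^\T$ satisfies
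\[
B^*-B'=\frac1n\sum_i(1-u_i1_{i\notin\J})x_ix_i^\T\Delta-\frac1n\sum_{i\notin\J}u_ix_ie_i^\T-\frac1n\sum_{i\in\J}u_ix_iz_i^\T .
\]
By \eqref{frac} and the Cauchy--Schwarz inequality, its norm is at most $\|\Delta\|/64+\|\Delta\|/8+O(1)$. The clean rows show that $\|B^*\|\lesssim1+\|Y\|$. Starting from zero, $\lceil\log_2(2+\|Y\|)\rceil$ updates therefore give error $O(1)$. Truncation to rank $r$ at most doubles the spectral error.
\end{proof}

From now on, $\Delta_0=B^*-\tilde B$ has rank at most $2r$ and norm $O(1)$.

\subsection{Proof of Theorem~\ref{th:pass}}

Let $s_i$ be the mean of row $i$, so that $s_i=\Delta^\T x_i$ for clean rows. Put $e_i'=y_i'-s_i$. The matrix $M_i$ is determined before $e_i'$ is used. Hence, with probability $1-O(n^{-5})$, all rows satisfy
\begin{equation}\label{noise}
\|e_i'\|^2\le30mL,\qquad e_i'^\T M_ie_i'\le30L\tr M_i .
\end{equation}
We analyse the version of the algorithm that also skips a row when \eqref{noise} fails. It agrees with Algorithm~\ref{al1} on this event. In that version, every accepted row satisfies
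\begin{equation}\label{acc}
\|s_i\|^2\lesssim mL,\qquad s_i^\T M_is_i\lesssim L .
\end{equation}
Let $w_i$ be the weight $w(s_i)$ defined by $M_i$ for accepted rows. For skipped rows put $w_i=0$ and $\hat s_i=0$. With $a_i=1-w_i1_{i\notin\J}$,
\begin{equation}\label{three}
H-\Delta=-\frac1n\sum_ia_ix_ix_i^\T\Delta+\frac1n\sum_{i\in\J}w_ix_is_i^\T+\frac1n\sum_ix_i(\hat s_i-w_is_i)^\T .
\end{equation}
We bound the three terms in turn.

\emph{The lost weight.} We have $\tr M_i=x_i^\T R_ix_i$, where $R_i$ is the partial trace of $Q_i$. It is positive semidefinite, has trace one, and is determined by the earlier rows. For any such matrix $R$ we have $\sum_jx_j^\T Rx_j=n$, so at most $n/K$ rows have $x_j^\T Rx_j>K$. When $j$ rows remain, the conditional probability that the next one has $\tr M_i>K$ is thus at most $\min\{1,n/(Kj)\}$. By Azuma's inequality, with probability at least $1-n^{-5}$ there are at most $n(1+\log K)/K+(10nL)^{1/2}$ such rows.

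At most $n/K$ rows have $\|x_i\|^2>Kq$. If $K\ge62$ and \eqref{noise} holds, a row with $\tr M_i\le K$ and $\|s_i\|\le1$ passes the last two tests in step (b). At most $n\|\Delta\|_\F^2$ clean rows have $\|s_i\|>1$. An accepted row has $1-w_i\le K\omega^2\|s_i\|^2/3$ by Lemma~\ref{lem:w}. Therefore
\[
\frac1n\sum_ia_i\le\varepsilon+\frac{2+\log K}{K}+\Big(\frac{10L}{n}\Big)^{1/2}+\Big(1+\frac{K\omega^2}{3}\Big)\|\Delta\|_\F^2\le\kappa ,
\]
if we take $K$ and $n_0$ large and then $c_0$ and $\varepsilon_0$ small. By \eqref{frac}, the first term of \eqref{three} has Frobenius norm at most $\|\Delta\|_\F/64$.

\emph{The outlier bias.} Index the rows in the order visited. Let $E_i$ denote expectation given the past, the identity of the current row, and $y_i'$. For an accepted row, write $N_i=\hat W_i+\beta y_iy_i^\T$ and
\[
\hat G_i=x_ix_i^\T\otimes N_i,\qquad G_i=E_i\hat G_i=x_ix_i^\T\otimes\{(w_i+\beta)s_is_i^\T+\beta I\}.
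\]
For a skipped row put $\hat G_i=G_i=0$. We claim that, for $K_1$ large,
\begin{equation}\label{mgf}
E_i\,e^{\pm\eta\hat G_i}\preceq I\pm\eta G_i+\eta G_i/2 .
\end{equation}
Since $\|g\|^2\le4K\omega^2$, every unit vector $v$ satisfies
\[
\|N_iv\|\le e^{O(\omega^2)}(1+\|y_i\|)(1+|y_i^\T v|).
\]
Together with \eqref{acc} and $\|x_i\|^2\le Kq$, this gives
\[
(E_i\|N_iv\|^4)^{1/2}\le e^{O(\omega^2)}mL\{1+(s_i^\T v)^2\},\qquad
\eta\|\hat G_i\|\le e^{O(\omega^2)-K_1\omega^2}\frac{(1+\|y_i\|)^2}{mL}.
\]
The second bound implies $E_ie^{2\eta\|\hat G_i\|}\le4$ for large $K_1$. Since $\hat G_i^2=\|x_i\|^2x_ix_i^\T\otimes N_i^2$, the Cauchy--Schwarz inequality yields
\[
\eta^2E_i\big(\hat G_i^2e^{\eta\|\hat G_i\|}\big)\preceq\eta^2e^{O(\omega^2)}qmL\;x_ix_i^\T\otimes(I+s_is_i^\T)\preceq\eta G_i/2 .
\]
Now \eqref{mgf} follows from the inequality $e^u\le1+u+u^2e^{|u|}$.

Let $S_i=\sum_{j\le i}\hat G_j$. The Golden--Thompson inequality $\tr e^{A+Z}\le\tr(e^Ae^Z)$ and \eqref{mgf} give
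\[
E_i\tr e^{\eta S_i}\le\tr e^{\eta S_{i-1}}\{1+\tfrac32\eta\tr(Q_iG_i)\}.
\]
Thus $\tr(e^{\eta S_i})\exp\{-\frac32\eta\sum_{j\le i}\tr(Q_jG_j)\}$ is a supermartingale.

For the other direction we use a consequence of Lieb's theorem: $E\tr e^{A+Z}\le\tr\exp(A+\log Ee^Z)$ for a fixed symmetric $A$ and a random symmetric $Z$ (Tropp, 2012, Corollary 3.3). By \eqref{mgf}, $\log E_ie^{-\eta\hat G_i}\preceq-\eta G_i/2$. Hence $\tr\exp\{\eta(\sum_{j\le i}G_j/2-S_i)\}$ is also a supermartingale.

Both supermartingales start at $qm$. Apply Markov's inequality to each, and add the resulting bounds on the largest eigenvalues of $S_n$ and $\sum_jG_j/2-S_n$. With probability at least $1-2n^{-5}$,
\begin{equation}\label{regret}
\Big\|\sum_iG_i\Big\|\le3\sum_i\tr(Q_iG_i)+\frac{4\log(qmn^5)}{\eta}.
\end{equation}
By \eqref{acc}, $\tr(Q_iG_i)\le w_is_i^\T M_is_i+O(\beta L)$. The first summand is at most $3/\omega^2$ for an outlier, by Lemma~\ref{lem:w}, and at most $K\|\Delta^\T x_i\|^2$ for a clean row. The Cauchy--Schwarz inequality and \eqref{regret} now give
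\[
\Big\|\frac1n\sum_{i\in\J}w_ix_is_i^\T\Big\|_\F^2
\le\frac{\varepsilon}{n}\Big\|\sum_iw_i\,x_ix_i^\T\otimes s_is_i^\T\Big\|
\lesssim\frac{\varepsilon^2}{\omega^2}+\varepsilon\|\Delta\|_\F^2+\varepsilon e^{K_1\omega^2}L^2\beta .
\]
The last term is at most $\varepsilon^2/\omega^2+\omega^2e^{2K_1\omega^2}L^4\beta^2$. For small $\varepsilon_0$, the second term of \eqref{three} therefore has norm at most
$\|\Delta\|_\F/8+O(\varepsilon/\omega)+e^{O(\omega^2)}L^2\beta$.

\emph{The stochastic term.} The matrices $x_i(\hat s_i-w_is_i)^\T$ are martingale differences. Take $k=5L$. By \eqref{acc}, the $k$th root of the $k$th moment of each Frobenius norm is at most $e^{O(\omega^2)}(qmL)^{1/2}$. By Burkholder's inequality in Hilbert space and Minkowski's inequality, the corresponding quantity for the sum is at most $kn^{1/2}$ times this bound. Markov's inequality shows that the third term of \eqref{three} has norm at most $e^{O(\omega^2)}L^{3/2}\beta$ with probability at least $1-n^{-5}$. Adding the three bounds proves \eqref{alpha}. \qed

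\subsection{Proof of Theorem~\ref{th:full}}\label{pf:full}

Put $z=n\varepsilon^2/(qm)$, so that $\beta=\varepsilon z^{-1/2}$. If $z\ge L^8$, take $\omega^2=\max\{1,(\log z)/(8K_2)\}$. Then $e^{K_2\omega^2}L^2\beta\lesssim\varepsilon z^{-1/8}\lesssim\varepsilon/\omega$, so $\alpha\lesssim\varepsilon/\omega$. If $z<L^8$, take $\omega=1$, which gives $\alpha\lesssim L^4\beta$. In both cases, for small $\varepsilon_0$ and $c$,
\[
4\alpha\le c_0/\omega,\qquad \alpha^2\lesssim\varepsilon^2/\log(e+z)+L^8qm/n .
\]

Let $\sigma_j=3\cdot2^j$. Since $\alpha\ge n^{-1/2}$ and $\|\Delta_0\|_\F\lesssim n^{1/2}$, we can fix $j_0\lesssim L$ in advance with $\|\Delta_0\|_\F\le4\alpha\sigma_{j_0}$. Since $\sum_{j\ge0}2\sigma_j^{-2}<1/3$, the third copy can be split to give two copies of variance $\sigma_j^2$ for each $0\le j\le j_0$.

For $j=j_0,\ldots,0$, subtract the current fit from the $j$th pair, divide by $\sigma_j$, run Algorithm~\ref{al1}, and add $\sigma_jH$ to the estimate. If the error before this step is at most $4\alpha\sigma_j$, Theorem~\ref{th:pass} shows that the error after it is at most $2\alpha\sigma_j=4\alpha\sigma_{j-1}$. By induction, the final error is at most $6\alpha$ with probability $1-O(Ln^{-3})$. \qed

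\subsection{Proof of Theorem~\ref{th:rank}}

Let $s_i=\Delta_0^\T x_i+c_i^*$. Since $\|\Delta_0\|_\F^2\lesssim r$, Markov's inequality gives a set $I_0$ of at least $(1-\kappa)n$ clean rows with $\|s_i\|^2\lesssim r$. The events below hold in all rounds of Algorithm~\ref{al2} with probability $1-O(n^{-2})$. Rounds with $d_t=0$ are trivial, and $\tau\lesssim L$.

\emph{One round.} Gaussian and chi-squared tail bounds give, for all $i$,
\[
\big|\,\|P_{V_t}y_i\|^2-\tau d_t-\|P_{V_t}s_i\|^2\big|\le\tfrac12\|P_{V_t}s_i\|^2+O(L^2d_t^{1/2}).
\]
For large $K_3$ it follows that
\begin{equation}\label{At}
I_0\subset A_t,\qquad \|P_{V_t}s_i\|^2\lesssim L^2(d_t^{1/2}+r)\quad(i\in A_t).
\end{equation}
Let $\Gamma_t=n^{-1}\sum_{i\in A_t}P_{V_t}s_is_i^\T P_{V_t}$. The noise in step (b) is independent of $A_t$ and $V_t$. Its centred second moment matrix has norm $O[\tau\{(m+L)/n\}^{1/2}]$. The signal matrix has a column space of dimension at most $m$, and the projection of the noise onto that space has norm $O[\{\tau(m+L)\}^{1/2}]$. Uniformly over unit vectors $v$, the cross term in $v^\T\hat\Gamma_tv$ is therefore $O[\{v^\T\Gamma_tv\cdot\tau(m+L)/n\}^{1/2}]$. By the choice of $h$,
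\begin{equation}\label{sand}
\tfrac12\Gamma_t-hI\preceq\hat\Gamma_t\preceq\tfrac32\Gamma_t+hI .
\end{equation}

\emph{The remaining dimension.} By \eqref{sand}, $v^\T\Gamma_tv\ge2h/3$ for unit vectors $v\in V_{t+1}$. The intersection of $V_{t+1}$ with the kernel of $\Delta_0$ has dimension at least $d_{t+1}-2r$, and only outliers contribute to $\Gamma_t$ there. By \eqref{At}, their contribution has trace $O\{\varepsilon L^2(d_t^{1/2}+r)\}$. Hence
\[
d_{t+1}\le2r+b(d_t^{1/2}+r),\qquad b=O(L^2\varepsilon/h)\lesssim\min(rL^6,\varepsilon\rho^{-1/2}).
\]
The dimension never increases, and it at least halves whenever $d_t\ge16b^2+8r+4br$. After $T$ rounds, $d=\dim V$ therefore satisfies
\begin{equation}\label{dim}
d\lesssim L^{12}r^2,\qquad d\lesssim r+L^6\varepsilon r\rho^{-1/2}.
\end{equation}

\emph{The discarded directions.} By \eqref{sand}, $\|P_{W_t}\Gamma_tP_{W_t}\|\le6h$. By \eqref{frac} and \eqref{At},
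\[
X_{A_t}^\T X_{A_t}\succeq X_{I_0}^\T X_{I_0}\succeq(63n/64)I .
\]
In particular, $\|\Delta_0P_{W_t}\|^2\le7h$. Let $\nu=\|X_\J\|^2/n\le1$. Condition~\ref{c2} gives $\nu\lesssim\varepsilon L+\rho$. The least squares error on $W_t$ is
\[
(X_{A_t}^\T X_{A_t})^{-1}\Big\{\sum_{i\in A_t\cap\J}x_i(s_i-\Delta_0^\T x_i)^\T+\sum_{i\in A_t}x_ie_i^\T\Big\}P_{W_t},
\]
where the $e_i$ are the noise rows of the last copy. After multiplication by $P_{W_t}$, the first sum has norm at most $n(6\nu h)^{1/2}+n\nu(7h)^{1/2}$. The second sum has norm $O[\{n\tau(q+m+L)\}^{1/2}]$. The error thus has squared spectral norm $O(\nu h+L^2\rho)$.

The spaces $W_t$ are mutually orthogonal, so the sum $D_1$ of these errors satisfies
\begin{equation}\label{D1}
r\|D_1\|^2\lesssim rL(\nu h+L^2\rho)\lesssim\varepsilon^2/L^2+L^4(r\rho+\varepsilon r\rho^{1/2}).
\end{equation}

\emph{The retained directions.} If $d=0$, put $D_2=0$. Otherwise, the third copy projected onto $V$ follows the mean-shift model with $d$ responses. By \eqref{dim}, $L^8qd/n\lesssim L^{14}(r\rho+\varepsilon r\rho^{1/2})$, which is small by assumption. Section~\ref{pf:full} therefore gives an estimate of $\Delta_0P_V$ whose error $D_2$ satisfies
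\begin{equation}\label{D2}
\|D_2\|_\F^2\lesssim\frac{\varepsilon^2}{\log\{e+n\varepsilon^2/(qd)\}}+L^{14}(r\rho+\varepsilon r\rho^{1/2}).
\end{equation}
Put $z=n\varepsilon^2/(qr^2)$. If $z\ge L^{24}$, then by \eqref{dim} the logarithm in \eqref{D2} is at least a constant times $\log(e+z)$. If $z<L^{24}$, then $\varepsilon^2\le L^{12}\varepsilon r\rho^{1/2}$, and the first term is absorbed by the second.

Finally, let $\hat B$ be a best rank-$r$ approximation to $B^*+D_1+D_2$. Comparing it with $B^*$ gives $\|\hat B-B^*\|_\F^2\le2\langle D_1+D_2,\hat B-B^*\rangle$. Since $\hat B-B^*$ has rank at most $2r$,
\[
\|\hat B-B^*\|_\F\le2(2r)^{1/2}\|D_1\|+2\|D_2\|_\F .
\]
The theorem follows from \eqref{D1} and \eqref{D2}. \qed

\subsection{Proof of Theorem~\ref{th:stat}}

\emph{Part (i).} Subtract the pilot fit. Clean rows now have means of norm $O(n^{1/2})$. With probability $1-O(n^{-2})$, every row whose norm in the second copy exceeds $n^2$ is an outlier, and all other rows have means of norm at most $2n^2$. In the third copy, replace the former rows by pure noise. After rescaling by a constant, we have independent $y_i\sim N(s_i,I)$ with $\|s_i\|\le2n^2$, and $s_i=\Delta_0^\T x_i$ for clean rows. The target $\Delta_0$ lies in the set $\mathcal M$ of matrices of rank at most $2r$ whose norm is at most a known constant.

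Let $U$ range over the matrices of rank at most $4r$ with $\|U\|_\F=1$. Let $a_i$ be the projection of $U^\T x_i$ onto the ball of radius $\kappa^{-1/2}$. For $t\in[0,\omega]$ and $B\in\mathcal M$, define
\[
F(U,t,B)=\frac1n\sum_ie^{t^2\|a_i\|^2/2}\sin\{ta_i^\T(y_i-B^\T x_i)\}.
\]
Its expectation is $f(U,t,B)=n^{-1}\sum_i\sin\{ta_i^\T(s_i-B^\T x_i)\}$.

Suppose that $1\le\omega^2\lesssim L$. On the event $\max_i\|y_i\|\le3n^2$, both functions are Lipschitz with constant $n^{O(1)}$. Their domain has an $n^{-O(1)}$-net of log-cardinality $O\{r(q+m)L\}$. Hoeffding's inequality gives, with probability $1-O(n^{-2})$,
\[
\sup|F-f|\le\zeta,\qquad \zeta=e^{O(\omega^2)}(Lr\rho)^{1/2}.
\]
Let $\hat\Delta$ minimize $\sup_{U,t}|F(U,t,\cdot)|$ over $\mathcal M$. Since $|f(U,t,\Delta_0)|\le\varepsilon$, we have $\sup_{U,t}|f(U,t,\hat\Delta)|\le\varepsilon+2\zeta$.

Suppose that $\theta=\|\Delta_0-\hat\Delta\|_\F>0$, and take $U=(\Delta_0-\hat\Delta)/\theta$ and $t=\min(\omega,\kappa/\theta)$. For a clean row with $\|U^\T x_i\|^2\le1/\kappa$, the argument of the sine is $t\theta\|U^\T x_i\|^2\in[0,1]$, so the sine is at least $4/5$ of it. For the other clean rows, the sine is at least $-t\theta\|U^\T x_i\|^2$. There are at most $\kappa n$ of these. By Condition~\ref{c1}, they and the outliers each contribute at most $n/64$ to $\sum_i\|U^\T x_i\|^2=n$. Hence $f(U,t,\hat\Delta)\ge t\theta/2-\varepsilon$, which gives
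\[
\min(\omega\theta,\kappa)\le4(\varepsilon+\zeta).
\]

Put $z=\varepsilon^2/(r\rho)$. If $z\ge L^2$, take $\omega^2=\max(1,c'\log z)$ with $c'$ small, so that $\zeta\lesssim\varepsilon$. Otherwise take $\omega=1$, so that $\varepsilon+\zeta\lesssim L(r\rho)^{1/2}$. In both cases $4(\varepsilon+\zeta)<\kappa$. Thus $\theta\le4(\varepsilon+\zeta)/\omega$, which is the claimed bound.

\emph{Part (ii).} It suffices to prove the bound for each term separately. The matrices of rank at most $r$ contain a linear space of dimension $r\max(q,m)$. On that space, with $C^*=0$, the model is a Gaussian mean problem with variance $1/n$. This gives the term $r\rho$.

For the other term we use a frequency-matching construction of the kind in Cai and Jin (2010). Fix a real Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$, and put $\psi_T(u)=T\psi(Tu)$ for $T\ge1$. Let $\phi$ be the standard normal density. The Fourier transform of $\phi-\psi_T*\phi$ vanishes on $[-T,T]$. Bounding an $L_1$ norm by the $L_2$ norms of the transform and its derivative gives
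\[
\|\phi-\psi_T*\phi\|_1\lesssim e^{-T^2/4}.
\]

Compare $B^*=0$ with the matrix whose only nonzero entry is $b>0$ in position $(1,1)$. Put $\theta_i=bx_{i1}$ and $f_i=\psi_T(\cdot-\theta_i)-\psi_T$. Then $\int f_i=0$ and $\|f_i\|_1\lesssim T|\theta_i|$. Under the two hypotheses, draw the means of the entries $Y_{i1}$ independently from
\[
\frac{\delta_0+f_i^+}{1+\|f_i\|_1/2}\qquad\text{and}\qquad\frac{\delta_{\theta_i}+f_i^-}{1+\|f_i\|_1/2},
\]
respectively. Here $\delta_u$ is a point mass and $f_i^\pm$ are the positive and negative parts of $f_i$. All other means are zero.

The densities of $Y_{i1}$ under the two hypotheses differ by at most $2\|\phi-\psi_T*\phi\|_1$ in $L_1$. If $T$ is a large multiple of $L^{1/2}$, the two laws of $Y$ are within $1/10$ in total variation. The expected number of shifted rows is $O(Tbn)$ under either hypothesis. If $b$ is a small multiple of $\varepsilon/T$, this number exceeds $\varepsilon n$ with probability at most $1/10$. By the two-point argument, some admissible parameter has $\ell(\hat B)\ge b^2/4$ with probability at least $9/20-1/10>1/4$. \qed

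\subsection{Proof of Theorem~\ref{th:ld}}\label{pf:ld}

Let $N=n\varepsilon^2$, $k=\lfloor\min(r,p^{1/2})\rfloor$ and $\gamma^2=\gamma_0^2(m/N)^{1/2}$, where $\gamma_0\le1$ is chosen below. Draw $A\in\mathbb R^{p\times k}$ and $V\in\mathbb R^{m\times k}$ with independent standard normal entries, and independent Bernoulli variables $b_i$ with mean $\varepsilon/2$. Set
\[
U=\frac{AV^\T}{(pm)^{1/2}},\qquad B^*=-\frac{\gamma\varepsilon}{2}U,\qquad c_i^*=\gamma b_iU^\T x_i .
\]
The rank bound is immediate, and the bound on the number of outliers is Chernoff's inequality. We have $E\|U\|_\F^2=k$. The mean matrix $Z$ has rows $\gamma\zeta_iU^\T x_i$, where $\zeta_i=b_i-\varepsilon/2$ is centred.

We use Theorem 2.2 of Schramm and Wein (2022) in its cumulant form. If $Y$ is a random signal plus independent standard Gaussian noise, then every polynomial of degree at most $t$ estimates a function $\vartheta$ of the signal with mean squared error at least
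\[
E(\vartheta^2)-\sum_{j=0}^t\|\mathcal K_j\|^2/j! .
\]
Here $\mathcal K_j$ is the array of joint cumulants of $\vartheta$ with ordered $j$-tuples of signal entries, and the norm is Euclidean. The same bound holds for any $\vartheta$ such that the noise is independent of $\vartheta$ and the signal jointly, as one sees by conditioning $\vartheta$ on the signal. We apply it given $X$ to each entry $U_{l c_0}$, and from now on include $(l,c_0)$ among the indices of $\mathcal K_j$.

\emph{Expansion of the cumulants.} Given $X$ and the $b_i$, each entry of $U$ or $Z$ is a sum of $k$ independent terms. Each term is a Gaussian variable from $A$ times a Gaussian variable from $V$. By symmetry, $\mathcal K_j=0$ for even $j$. For $j=2s-1$, consider the $2s$ positions
\[
U_{lc_0},\ Z_{i_1c_1},\ \ldots,\ Z_{i_jc_j},
\]
and call the first one the root. By Wick's formula, a conditional cumulant of some of these positions is $k$ times a sum over pairs of perfect matchings of them, one for $A$ and one for $V$, whose union is a single cycle.

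The law of total cumulance (Brillinger, 1969) writes a joint cumulant as a sum, over partitions of the positions, of the joint cumulants of the conditional cumulants of the blocks. Even et al.\ (2025) used it for low-degree bounds in latent variable models. Here it expresses each entry of $\mathcal K_j$ as a sum, over all pairs $(\pi,\pi')$ of perfect matchings of the $2s$ positions, of
\begin{equation}\label{diagram}
\gamma^{2s-1}k^u\,\frac{X_{i_*l}}{p}\prod_{\{e,f\}\in\pi,\ e,f\ne0}\frac{x_{i_e}^\T x_{i_f}}{p}\ \prod_{\{e,f\}\in\pi'}\frac{1_{c_e=c_f}}{m}\ \operatorname{cum}(\chi_1,\ldots,\chi_u).
\end{equation}
In \eqref{diagram}, $u\le s$ is the number of cycles of $\pi\cup\pi'$, $i_*$ is the row index matched to the root by $\pi$, and $\chi_g$ is the product of $\zeta_{i_e}$ over the nonroot positions of the $g$th cycle.

A diagram consists of $\pi$, $\pi'$ and the pattern of equalities among the row indices. There are at most $(2s)^{4s}$ diagrams. For a given diagram, let $v$ be the number of distinct row indices. Let $a$ be the number of nonroot pairs of $\pi$ whose two row indices differ.

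\emph{Vanishing diagrams.} The cumulant in \eqref{diagram} is zero if some row index occurs only once, because $E\zeta_i=0$. It is also zero if the incidence graph between cycles and row indices is disconnected, because the $\chi_g$ then split into two independent families. This graph has $u+v$ vertices and at most $1+2a+(s-1-a)=s+a$ edges. A nonzero diagram therefore satisfies
\begin{equation}\label{count}
v\le s-1,\qquad u\le a+(s-1-v)+2 .
\end{equation}

\emph{The size of a diagram.} Since $E|\zeta_i|^d\le\varepsilon$ for every $d\ge1$, the moment expansion of the cumulant bounds it by $u^u\varepsilon^v$ in absolute value. There are at most $n^v$ choices of row indices and $m^s$ choices of column indices. Summing the squared root factor over $l$ gives $\|x_{i_*}\|^2/p^2$. By H\"older's inequality and the moment bounds for Gaussian quadratic forms, the product of the squared design factors has expectation at most $\{O(s)\}^{2s}p^{-1-a}$. The expected squared norm of the diagram is thus at most
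\[
\{O(s)\}^{4s}\frac{\gamma^{4s-2}k^{2u}N^v}{m^sp^{1+a}}
\le\{O(s)\}^{4s}\gamma_0^{2s}\,\frac{k^{2u}}{mp^{1+a}N^{s-1-v}},
\]
where we used $m\le N$. Since $k^2\le p\le N$, \eqref{count} gives $k^{2u}\le k^4p^aN^{s-1-v}$. Also $k^3\le pm$. The last fraction is therefore at most $k$.

The triangle inequality over diagrams now gives
\[
\sum_{j\le t}E\|\mathcal K_j\|^2\le k\sum_{s=1}^t\{O(s)\}^{12s}\gamma_0^{2s}\le k/4 ,
\]
if $\gamma_0^2$ is a small multiple of $t^{-12}$. Since $n\ge p/\varepsilon_0^2$, the event $X^\T X\succeq nI/4$ has probability at least $3/4$. Integrating the conditional bound over this event, we obtain
\[
E\{\ell(\hat B)\}\ge\frac14\Big(\frac{\gamma\varepsilon}{2}\Big)^2\Big(\frac{3k}{4}-\frac k4\Big)\gtrsim t^{-12}\varepsilon k\Big(\frac mn\Big)^{1/2}.
\]
Since $k\ge\min(r,p^{1/2})/2$, the proof is complete. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
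\item Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. In \emph{Proc.\ STOC}.
\item Bhatia, K., Jain, P., Kamalaruban, P. and Kar, P. (2017). Consistent robust regression. In \emph{Proc.\ NeurIPS}.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. In \emph{Proc.\ COLT}.
\item Brillinger, D. R. (1969). The calculation of cumulants via conditioning. \emph{Ann.\ Inst.\ Statist.\ Math.} 21.
\item Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann.\ Statist.} 38.
\item Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item Diakonikolas, I., Iakovidis, G., Kane, D. M. and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. In \emph{Proc.\ ICML}.
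\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{Proc.\ FOCS}.
\item Diakonikolas, I., Kong, W. and Stewart, A. (2019). Efficient algorithms and lower bounds for robust linear regression. In \emph{Proc.\ SODA}.
\item Dong, Y., Hopkins, S. B. and Li, J. (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In \emph{Proc.\ NeurIPS}.
\item d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. In \emph{Proc.\ ICML}.
\item Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint.
\item Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} 26.
\item Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
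\item Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. \emph{IEEE Trans.\ Inform.\ Theory}.
\item Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J.\ Amer.\ Statist.\ Assoc.}
\item Pensia, A., Jog, V. and Loh, P.-L. (2025). Robust regression with covariate filtering: heavy tails and adversarial contamination. \emph{J.\ Amer.\ Statist.\ Assoc.}
\item Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann.\ Statist.} 50.
\item She, Y. and Chen, K. (2017). Robust reduced-rank regression. \emph{Biometrika} 104.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.} 12.
\end{list}}

\end{document}
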